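Claude

*Autonomous unpublished manuscript*

PAPER

# Robust Learning of Convex Combinations of Stochastic Rules Is Hard for Every Exponent below Two, Assuming Subexponential LPN

**SUMMARY** Abe, Takeuchi and Warmuth showed that convex combinations of $s$ given stochastic rules are robustly (agnostically) learnable in polynomial time for the quadratic distance and the KL-divergence. We ask which other distances permit this if an approximation factor is allowed. For the distances $E|p(x)-h(x)|^r$ between probabilistic concepts, we find a sharp transition at $r=2$. For every $0<r<2$, including the variation distance $r=1$, a polynomial time learner with any constant factor would solve learning parity with noise (LPN) in dimension $\kappa$ in time $2^{O(\kappa^{2/3})}$. If LPN requires time $2^{\kappa^{1-o(1)}}$, then even the factor $2^{(\log(s/\epsilon))^{\theta}}$ is unattainable for every $\theta<1$, where $\epsilon$ is the additive error. This holds for arbitrary polynomially evaluable hypotheses, the uniform distribution, and parity functions as components. In contrast, polynomially many examples suffice for a constant factor whenever $r\ge1$, and polynomial time suffices when $r$ is an even integer. Under the same assumption we classify all subquadratic distances: a factor of the above form is attainable if and only if the distance is quadratic up to a factor of that form. For statistical query learners we unconditionally exclude every subpolynomial factor when $r<2$.

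**key words:** *robust learning, p-concepts, mixture weights, variation distance, learning parity with noise*

## 1. Introduction

A probabilistic concept (p-concept) assigns to each instance $x$ the probability $p(x)$ of the label 1. It is the two-label case of a stochastic rule [15], [20]. A model of learning such rules must fix a distance between rules. Abe, Takeuchi and Warmuth [2] proved that when the target belongs to the class being learned, four common choices give the same notion of polynomial learnability: the KL-divergence and the quadratic, Hellinger and variation distances.

They also studied *robust* learning, in which the target is arbitrary and the learner competes with the best member of the class. Their efficient robust algorithms are for convex combinations of $s$ given rules, with respect to the KL-divergence and the quadratic distance. They point out that these two distances are differences of expected losses, so that one can minimize a loss on the sample. The variation distance $E|p(x)-h(x)|$ is not of this kind. In particular, minimizing the absolute loss $E|y-h(x)|$ does not minimize it, since that loss is smallest at the conditional median.

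This leaves a basic question. Is the restriction to such distances an artifact of the method, or is it forced on every efficient learner? There is no statistical obstacle if a constant approximation factor is allowed. The minimum distance estimator of Yatracos [21] attains a constant factor in variation distance from polynomially many examples. (In density estimation some factor is unavoidable [7].) For a finite list of $s$ hypotheses, constant factors are attainable efficiently; see [1]. The issue is whether efficiency survives the passage from the list to its convex hull.

We show that, under standard cryptographic assumptions, it does not, and that the failure begins as soon as the exponent drops below two. Write $d_r(p,h)=E|p(x)-h(x)|^r$. Call an approximation factor *mild* if it is at most $2^{O((\log(s/\epsilon))^\theta)}$ for some $\theta<1$, where $\epsilon$ is the additive error. Constants and polylogarithms are mild.

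In Sect. 3 we collect the positive results. A constant factor is attainable from polynomially many examples for every $r\ge1$. It is attainable in polynomial time for every even integer $r$ and for the Hellinger distance. For $r<2$, least squares gives a factor polynomial in $1/\epsilon$.

In Sect. 4 we prove the main theorem. For any $0<r<2$, a polynomial time learner with a mild factor would solve both learning parity with noise (LPN) and learning with errors (LWE, with polynomial prime modulus) in time $2^{\kappa^{1-\Omega(1)}}$, where $\kappa$ is the dimension. Thus, if either problem is that hard, three of the four distances of [2] admit efficient constant factor learning of convex combinations, and the fourth admits no mild factor. The LPN bound also applies to estimating the weights of a mixture of known distributions in total variation.

In Sect. 5 we treat all distances $E\varphi(|p(x)-h(x)|)$ with $\varphi$ nondecreasing and $\varphi(t)/t^2$ nonincreasing. Assuming subexponential hardness of LPN, some efficient algorithm attains a mild factor for such a distance if and only if least squares does. In Sect. 6 we give an unconditional lower bound for statistical query learners.

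The reduction is short. We write an LPN instance as a matrix and multiply it on the left by a fresh random invertible matrix, obtaining $A$. If $S$ is the secret, also written as a matrix, then the bias of the label depends only on the corank $j$ of $AS$. The bias grows roughly like $2^{j^2/2}$, while corank $j$ has probability roughly $2^{-j^2}$. Corank $j$ therefore contributes about $2^{(r/2-1)j^2}$ to the $r$-th moment of the bias. For $r<2$ only small coranks matter. On these the bias is a low degree polynomial in the size of the kernel, and hence a combination of parities from a short list that does not depend on $S$.

Reductions from LPN and LWE to agnostic learning are well known for halfspaces [3], [11], [13], [19], and lower bounds on approximation factors are known in robust statistics [12]. There the class is not convex. Here it is an explicitly given polytope, over which the empirical quadratic and log losses are easily minimized. The general plan of finding a function that is close to the class, yet uncorrelated with all simple functions, appears in [9]. The character sum in Lemma 4.1 is classical [10], and the Fourier analysis of matrix rank has been used in communication complexity [17], [18]. Our contribution is to combine these tools in a reduction that works for every exponent below two. Efficient robust regression is possible when the corrupted examples are chosen at random [8]. In our construction their location depends on the secret.

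## 2. Preliminaries

A p-concept is a map $p:X\to[0,1]$. An example is a pair $(x,y)$, where $x$ is drawn from a distribution $D$ and $y\in\{0,1\}$ has conditional mean $p(x)$. Lower bounds for p-concepts apply a fortiori to stochastic rules. We write $\log$ for the binary logarithm. Arithmetic on reals has unit cost; in the reductions from LPN with rational noise rate, all numbers are rational.

A *subquadratic gauge* is a nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$, such that

$$w(t)=\varphi(t)/t^2$$

is nonincreasing. In particular $\varphi(t)\ge t^2$ on $[0,1]$. We put $\varphi(t)=1$ for $t>1$, which preserves both monotonicity properties. The distances we use are

$$d_\varphi(p,h)=E_D\,\varphi(|p-h|),\qquad d_r(p,h)=E_D|p-h|^r,$$

$$d_H(p,h)=E_D\Big[(\sqrt p-\sqrt h)^2+(\sqrt{1-p}-\sqrt{1-h})^2\Big].$$

Thus $d_1$ is the variation distance, $d_2$ is the quadratic distance up to normalization, and $d_H$ is the Hellinger distance. For $0<r\le2$ the function $t^r$ is a subquadratic gauge.

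Given p-concepts $f_1,\dots,f_s$, called *components*, let

$$CL=CL(f_1,\dots,f_s)=\Big\{\sum_i t_if_i:\ t_i\ge0,\ \sum_it_i=1\Big\}.$$

An algorithm *robustly learns $CL$ with respect to $d$ within factor* $\alpha=\alpha(s,\epsilon)$ if the following holds for all components, all $D$ and all targets $p$. Given the components, parameters $\epsilon,\delta\in(0,1/2]$ and access to examples, it outputs with probability at least $1-\delta$ a p-concept $h$ such that

$$d(p,h)\le\alpha\cdot\mathrm{opt}+\epsilon,\qquad \mathrm{opt}=\inf_{c\in CL}d(p,c).$$

The learner is *polynomial* if its running time, and the time to evaluate $h$, are polynomial in $s$, $1/\epsilon$, $1/\delta$, the instance length and the evaluation time of the components. We do not require $h\in CL$. The case $\alpha=1$ is the robust model of [2].

We use the following facts from [2, Theorems 5.1 and 5.2]. They also follow from uniform convergence and standard convex minimization.

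**Lemma 2.1:** $CL$ is polynomially and robustly learnable within factor 1 with respect to $d_2$ and with respect to the KL-divergence. In the latter case the hypothesis can be taken to lie in $CL(f_1,\dots,f_s,1/2)$ and to have values in $(0,1)$.

Next we state the hard problem. Let $q$ be a prime, and fix a known noise distribution on $\mathbf F_q$ with *bias* $\eta=E\cos(2\pi e/q)>0$. In the problem of *noisy linear equations* in dimension $\kappa$, an algorithm may draw independent pairs $(a,b)$ with $a$ uniform in $\mathbf F_q^\kappa$. There are two cases.

- *Planted:* $b=a\cdot z+e$, where the secret $z$ is chosen uniformly once and $e$ is fresh noise.
- *Null:* $b$ is uniform and independent of $a$.

The algorithm *solves* the problem if it accepts with probability at least $2/3$ in the planted case and at most $1/3$ in the null case. LPN is the case $q=2$, with noise rate $(1-\eta)/2$. LWE [16] is the case of $q$ polynomial in $\kappa$ with discretized Gaussian noise. The best known algorithms for LPN with constant noise rate take time $2^{O(\kappa/\log\kappa)}$ [6].

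**Assumption (subexponential LPN):** For every $\beta<1$, no probabilistic algorithm with running time $2^{O(\kappa^\beta)}$ solves LPN with noise rate $1/4$ for infinitely many $\kappa$.

Finally, put

$$\langle j\rangle=\frac{j(j+1)}2,\qquad R_j=\prod_{i=1}^j(1-q^i),\qquad R_0=1.$$

We repeatedly use the inequality $\prod_{i\ge1}(1-q^{-i})>1/4$. It gives

$$\max\{1,\ q^{\langle j\rangle}/4\}\le|R_j|\le q^{\langle j\rangle}.\tag{1}$$

It also shows that $\mathbf F_q^N$ has at most $4q^{j(N-j)}$ subspaces of dimension $j$. Each of them lies in the kernel of a uniform $N\times N$ matrix $B$ with probability $q^{-Nj}$. Hence

$$\Pr[\dim\ker B\ge j]\le4q^{-j^2}.\tag{2}$$

## 3. Upper Bounds on the Approximation Factor

The results of this section set the scale for the lower bounds. Parts (a) and (b) below adapt the minimum distance method [21]. Part (c) is a form of the known robustness of maximum likelihood over convex models [4], and we include a proof for completeness.

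**Theorem 3.1:**

(a) For fixed $r\ge1$, $CL$ is robustly learnable with respect to $d_r$ within factor $8^r$ from polynomially many examples, if running time is ignored.

(b) If $r$ is an even integer, the learner can be made polynomial.

(c) $CL$ is polynomially and robustly learnable with respect to $d_H$ within factor 42.

**Proof:** For $r>1$ let $r'=r/(r-1)$, and define

$$J(c,\psi)=E\big[(y-c(x))\psi(x)-\tfrac14|\psi(x)|^{r'}\big].$$

For $r=1$, omit the second term and allow only $|\psi|\le1$. The value of $J$ is unchanged if $y$ is replaced by $p(x)$. For $r>1$ and $a,b\ge0$ we have $ab-b^{r'}/4\le4^{r-1}a^r$, since the left side is positive only if $b\le(4a)^{r-1}$. So for all $r\ge1$,

$$J(c,\psi)\le4^{r-1}d_r(p,c).$$

Let $\Psi$ be a family of functions, and suppose that $\hat c$ and $c$ satisfy

$$\sup_{\psi\in\Psi}J(\hat c,\psi)\le\sup_{\psi\in\Psi}J(c,\psi)+\epsilon'.$$

Put $v=c-\hat c$ and $\psi_v=|v|^{r-1}\operatorname{sign}v$. If $\pm\psi_v\in\Psi$, then

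$$\tfrac12E|v|^r\le J(\hat c,\psi_v)+J(c,-\psi_v)\le2\cdot4^{r-1}d_r(p,c)+\epsilon'.$$

Consequently

$$d_r(p,\hat c)\le2^{r-1}\big(d_r(p,c)+E|v|^r\big)\le8^rd_r(p,c)+2^r\epsilon'.\tag{3}$$

For (a), let $C_0$ consist of the members of $CL$ whose weights are multiples of $1/M$. Then $|C_0|\le(M+1)^s$, and some $c\in C_0$ has $d_r(p,c)\le\mathrm{opt}+rs/M$. Take $\Psi=\{\psi_{c_1-c_2}:c_1,c_2\in C_0\}$. By Hoeffding's inequality, $O((s\log M+\log(1/\delta))/\epsilon'^2)$ examples determine $J$ on $C_0\times\Psi$ to within $\epsilon'/2$. Output the $\hat c\in C_0$ that minimizes the empirical value of $\sup_\Psi J$. Then (3) applies, and it suffices to take $M=O(s/\epsilon)$ and $\epsilon'=\Omega(\epsilon)$.

For (b), let $\Psi$ consist of the linear combinations of products of $r-1$ components whose coefficient vector has $\ell_1$ norm at most $2^{r-1}$. Since $r$ is even, $\psi_v=v^{r-1}$, so $\pm\psi_v\in\Psi$ for every difference $v$ of members of $CL$. The integrand of $J$ is bounded and Lipschitz in the $s+s^{r-1}$ coefficients of $c$ and $\psi$. Hoeffding's inequality over a net therefore gives uniform convergence from polynomially many examples. The empirical $J$ is affine in $c$ and concave in $\psi$, so the projected subgradient method finds an approximate saddle point in polynomial time. Now (3) applies.

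For (c), apply the KL learner of Lemma 2.1 to $C'=CL(f_1,\dots,f_s,1/2)$ with accuracy $\epsilon'=\epsilon/8$. It returns some $h\in C'$. View p-concepts as conditional probabilities of $y$, and write $\int$ for $E_D\sum_y$. Fix $c\in CL$, and put

$$g=\frac{c-h}{c+h},\qquad \Delta=\int(c+h)g^2,\qquad a=d_H(p,c).$$

Since $(c+h)/2\in C'$ and $\ln u\ge1-1/u$,

$$\int pg\le\int p\ln\frac{c+h}{2h}\le\epsilon'.$$

Also $\int cg=\Delta/2$. By $|g|\le1$ and the Cauchy–Schwarz inequality,

$$\int(c-p)g\le\int|\sqrt c-\sqrt p|\,\big(2\sqrt c+|\sqrt c-\sqrt p|\big)|g|\le2\sqrt{a\Delta}+a\le\frac\Delta4+5a.$$

Hence $d_H(c,h)\le\Delta\le20a+4\epsilon'$, and so $d_H(p,h)\le2a+2\Delta\le42a+\epsilon$. □

For subquadratic distances, the obvious algorithm is least squares.

**Lemma 3.1:** Let $\varphi$ be a subquadratic gauge and $0<t\le1/2$. With probability at least $1-\delta$, the $d_2$ learner of Lemma 2.1, run with accuracy $t^2$, outputs $h$ with

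$$d_\varphi(p,h)\le w(t)\inf_{c\in CL}d_\varphi(p,c)+2\varphi(t).$$

**Proof:** For all $u\in[0,1]$ we have $u^2\le\varphi(u)\le\varphi(t)+w(t)u^2$. Therefore, for every $c\in CL$,

$$d_\varphi(p,h)\le\varphi(t)+w(t)\big(d_2(p,c)+t^2\big)\le w(t)\,d_\varphi(p,c)+2\varphi(t).\qquad\square$$

For $d_r$ with $r<2$, this gives the factor $O(\epsilon^{-(2-r)/r})$.

## 4. Hardness of Robust Learning for Exponents below Two

**Theorem 4.1:** Let $0<r<2$ and $0\le\theta<1$. Suppose that $CL$ is polynomially and robustly learnable with respect to $d_r$ within factor $2^{O((\log(s/\epsilon))^\theta)}$. Then, for all large $\kappa$, noisy linear equations in dimension $\kappa$ modulo a prime $q$, with bias $\eta\ge1/\kappa$, can be solved in time

$$q^{O(\kappa^{2/(3-\theta)})}.$$

For $q=2$ it suffices that the learner work under the uniform distribution on the Boolean cube, with parities and their negations as components.

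In particular, a constant factor would solve LPN in time $2^{O(\kappa^{2/3})}$, and subexponential LPN excludes every mild factor.

**Proof of Theorem 4.1:** We carry out the construction for an arbitrary subquadratic gauge $\varphi$, since Sect. 5 needs this generality. Fix integers $k,N,n$ with

$$1\le k\le N-4,\qquad n\ge2N.$$

The domain is $X=\mathbf F_q^{N\times n}$ with the uniform distribution. For $T\in\mathbf F_q^{n\times N}$, let

$$\chi_T(A)=\cos\big(2\pi\operatorname{tr}(AT)/q\big).$$

The components are the functions $(1\pm\chi_T)/2$ with $\operatorname{rank}T\le k$. We list these $T$, with repetitions, as products of an $n\times k$ and a $k\times N$ matrix. For $q=2$ the components are parities and their negations. The parameters are

$$s=2q^{k(n+N)},\qquad\tau=\frac{\eta}{2|R_N|},\qquad\epsilon=\frac{\tau^2}{400}\le\frac{\varphi(\tau/2)}{100}.\tag{4}$$

We write a noisy linear equation in dimension $nN$ as $(A_0,b)$, with $A_0\in X$. In the planted case $b=\operatorname{tr}(A_0S)+e$, with secret $S\in\mathbf F_q^{n\times N}$. The reduction is the algorithm 'Scramble' of Fig. 1.

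> **Algorithm 'Scramble'**
>
> 1. Run the learner on the above components, with accuracy $\epsilon$ and $\delta=1/100$.
> 2. Whenever the learner asks for an example:
>    - Draw an equation $(A_0,b)$ and a fresh uniform $G\in GL_N(\mathbf F_q)$.
>    - Let $y=1$ with probability $(1+\cos(2\pi b/q))/2$, and $y=0$ otherwise.
>    - Return $(G^{-1}A_0,\,y)$.
> 3. Let $h$ be the learner's hypothesis. Draw a uniform $A\in X$, and accept if and only if $|h(A)-1/2|\ge\tau/2$.

**Fig. 1** The algorithm 'Scramble.'

We analyze it through a series of lemmas. Let $\omega=e^{2\pi\sqrt{-1}/q}$. The first lemma evaluates a classical character sum.

**Lemma 4.1:** If $B\in\mathbf F_q^{N\times N}$ has a kernel of dimension $j$, then

$$E_{G\in GL_N(\mathbf F_q)}\ \omega^{\operatorname{tr}(GB)}=R_j/R_N.$$

**Proof of Lemma 4.1:** Call the left side $g(B)$. It is unchanged when $B$ is multiplied on either side by an invertible matrix. So it depends only on $j$, and we write it as $g_j$. Clearly $g_N=1$.

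Let $j\ge1$. Choose a nonzero $z\in\ker B$ and a vector $v$ with $v^\top z=1$. For every invertible $G$ we have $v^\top G\ne0$, and so $\sum_u\omega^{v^\top Gu}=0$. Therefore

$$\sum_{u\in\mathbf F_q^N}g(B+uv^\top)=0.$$

Since $(B+uv^\top)z=u$, the column space of $B+uv^\top$ is spanned by $u$ and the columns of $B$. The kernel of $B+uv^\top$ thus has dimension $j$ for $q^{N-j}$ choices of $u$, and dimension $j-1$ for the others. This gives

$$q^{N-j}g_j+(q^N-q^{N-j})g_{j-1}=0,$$

that is, $g_j=(1-q^j)g_{j-1}$. The formula follows.

**End of Proof of Lemma 4.1**

For a fixed secret $S$, let $j(A)=\dim\ker(AS)$, and define

$$p_S(A)=\frac12+\frac\eta2\cdot\frac{R_{j(A)}}{R_N}.$$

**Lemma 4.2:** The examples produced by Scramble are independent and have uniform instances. Their target is the constant $1/2$ in the null case, and $p_S$ in the planted case with secret $S$. Moreover,

$$|p_S(A)-1/2|\ge\tau\quad\text{for every }A\in X.\tag{5}$$

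**Proof of Lemma 4.2:** Each example uses a fresh equation and fresh randomness. The matrix $A=G^{-1}A_0$ is uniform and independent of $G$. In the null case, $\cos(2\pi b/q)$ has conditional mean zero. In the planted case $b=\operatorname{tr}(GAS)+e$, so Lemma 4.1 gives

$$E[\cos(2\pi b/q)\mid A]=\operatorname{Re}\big(E\,\omega^e\cdot E_G\,\omega^{\operatorname{tr}(GAS)}\big)=\eta R_{j(A)}/R_N.$$

Inequality (5) follows from $|R_j|\ge1$.

**End of Proof of Lemma 4.2**

The next lemma is the main step. It finds a convex combination that agrees exactly with $p_S$ wherever $j(A)\le k$, and is not too large elsewhere.

**Lemma 4.3:** If $S$ has rank $N$, then there is $c\in CL$ with $d_\varphi(p_S,c)\le\Lambda$, where

$$\Lambda=4\sum_{j=k+1}^Nq^{-j^2}\,\varphi\big(50\,\tau q^{\langle j\rangle}\big).\tag{6}$$

**Proof of Lemma 4.3:** Let $P$ be the real polynomial of degree at most $k$ with $P(q^l)=R_l$ for $l=0,\dots,k$. By Lagrange's formula,

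$$P(z)=\sum_{l=0}^k\frac{R_l}{Z_l}\prod_{i\ne l}(z-q^i),\qquad Z_l=\prod_{i\ne l}(q^l-q^i),$$

where $i$ ranges over $0,\dots,k$. Define also

$$P^+(z)=\sum_{l=0}^k\Big|\frac{R_l}{Z_l}\Big|\prod_{i\ne l}(z+q^i).$$

Each coefficient of $P^+$ is at least the absolute value of the corresponding coefficient of $P$.

We first bound $P^+$. The factors of $Z_l$ with $i<l$ have product at least $q^{l^2}/4$. Those with $i>l$ have product at least $q^{\langle k\rangle-\langle l\rangle}/4$ in absolute value. Using (1) and $2\langle l\rangle-l^2=l$, we obtain

$$|R_l/Z_l|\le16\,q^{l-\langle k\rangle},\qquad\sum_{l=0}^k|R_l/Z_l|\le32\,q^{k-\langle k\rangle}.$$

For $j>k$ we have $\sum_{i=0}^kq^{i-j}\le1$, and hence $\prod_{i=0}^k(1+q^{i-j})\le3$. Together with the identity $jk+k-\langle k\rangle=\langle j\rangle-\langle j-k\rangle$, this gives

$$P^+(q^j)\le96\,q^{\langle j\rangle-\langle j-k\rangle}\qquad(j>k).\tag{7}$$

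Now define

$$c(A)=\frac12+\frac\eta2\cdot\frac{P(q^{j(A)})}{R_N}.$$

We check that $c\in CL$. For independent uniform $u,v\in\mathbf F_q^N$,

$$q^{j(A)}=q^N\Pr_v[ASv=0]=q^N\,E_{u,v}\ \omega^{\operatorname{tr}(A\cdot Svu^\top)}.$$

Raise this to a power $i\le k$ and take real parts. The result is

$$q^{i\,j(A)}=q^{Ni}\,E\,\chi_T(A),\qquad T=S\sum_{l=1}^iv_lu_l^\top,$$

and every such $T$ has rank at most $k$. Hence $P(q^{j(A)})/R_N=\sum_Ta_T\chi_T(A)$, where the sum is over matrices of rank at most $k$, and

$$\sum_T|a_T|\le\frac{P^+(q^N)}{|R_N|}\le384\,q^{-\langle N-k\rangle}\le\frac{384}{2^{10}}<1.$$

Here we used (1), (7) and $N-k\ge4$. Give weight $\eta|a_T|$ to the component $(1+\operatorname{sign}(a_T)\chi_T)/2$. Give the remaining weight to the constant $1/2$, which is the average of two components. This expresses $c$ as a member of $CL$.

Finally, $c(A)=p_S(A)$ whenever $j(A)\le k$. If $j(A)=j>k$, then (1) and (7) give

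$$|p_S(A)-c(A)|=\tau\,|R_j-P(q^j)|\le\tau(1+48)\,q^{\langle j\rangle}.$$

Since $S$ has rank $N$, the matrix $AS$ is uniform in $\mathbf F_q^{N\times N}$. The bound now follows from (2).

**End of Proof of Lemma 4.3**

**Lemma 4.4:** Suppose that the learner is a polynomial robust learner for $d_\varphi$, and that its factor $\alpha=\alpha(s,\epsilon)$ satisfies

$$\alpha\Lambda\le\varphi(\tau/2)/100.\tag{8}$$

Then Scramble solves noisy linear equations in dimension $nN$, in time polynomial in $q^{kn+N^2}/\eta$.

**Proof of Lemma 4.4:** The time bound follows from (1) and (4).

In the null case $\mathrm{opt}=0$. With probability at least $0.99$, therefore, $d_\varphi(1/2,h)\le\epsilon\le\varphi(\tau/2)/100$. For such $h$, Markov's inequality shows that step 3 accepts with probability at most $0.01$. The total acceptance probability is at most $0.02$.

In the planted case, $S$ has rank less than $N$ with probability at most $q^{N-n}\le1/32$. Suppose that it has rank $N$. By Lemma 4.3 and (8), with probability at least $0.99$,

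$$d_\varphi(p_S,h)\le\alpha\Lambda+\epsilon\le\varphi(\tau/2)/50.$$

For such $h$ we have $|h(A)-p_S(A)|<\tau/2$ with probability at least $0.98$, and then step 3 accepts by (5). The total acceptance probability exceeds $0.9$.

**End of Proof of Lemma 4.4**

We now take $\varphi(t)=t^r$, which is where the condition $r<2$ enters.

**Lemma 4.5:** Let $\varphi(t)=t^r$ with $0<r<2$, and let $k\ge4/(2-r)$. Then (8) holds whenever

$$\alpha\le\frac{q^{(2-r)k^2/4}}{4\cdot10^6}.$$

**Proof of Lemma 4.5:** Put $\lambda=1-r/2$, so that $\lambda k\ge2$. For $j=k+i$ with $i\ge1$,

$$r\langle j\rangle-j^2\le-\lambda j^2+j\le-\lambda j^2/2\le-\lambda k^2/2-2i.$$

Summing over $i$ in (6) gives $\Lambda\le4\cdot50^2\,\tau^rq^{-\lambda k^2/2}$. On the other hand, $\varphi(\tau/2)\ge\tau^r/4$.

**End of Proof of Lemma 4.5**

It remains to choose the parameters. Given $\kappa$, set

$$N=\lceil\kappa^{1/(3-\theta)}\rceil,\qquad n=\lceil N^{2-\theta}\rceil,\qquad k=\lceil KN^\theta\rceil,$$

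where $K\ge4/(2-r)$ is a constant fixed below. For large $\kappa$ we have $k\le N-4$, $n\ge2N$ and $nN\ge\kappa$. To pad the dimension to $nN$, we choose the additional secret coordinates uniformly ourselves, append uniform coordinates to each $a$, and add their contribution to $b$.

By (4), $\log(s/\epsilon)=O(KN^2\log q)$. The learner's factor is therefore at most $q^{O(KN^{2\theta})}$, with an implied constant independent of $K$. Lemma 4.5 allows any factor up to $q^{(2-r)K^2N^{2\theta}/4}/(4\cdot10^6)$. The first exponent is linear in $K$ and the second is quadratic, so (8) holds if $K$ is a sufficiently large constant. By Lemma 4.4, Scramble solves the problem in time $q^{O(N^2)}=q^{O(\kappa^{2/(3-\theta)})}$.

**Q.E.D.**

The theorem has a direct consequence for density estimation. Let $\mathrm{TV}$ denote total variation distance.

**Corollary 4.1:** Assume subexponential LPN, and let $\alpha$ be mild. No algorithm with running time polynomial in $m$, $s$ and $1/\epsilon$ can do the following. It is given $s$ affine hyperplanes of $\mathbf F_2^m$ and samples from an arbitrary distribution $\mu$ on $\mathbf F_2^m$. With probability at least $0.99$, it outputs a distribution $\hat\mu$ with polynomially evaluable probabilities such that

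$$\mathrm{TV}(\mu,\hat\mu)\le\alpha\min_\nu\mathrm{TV}(\mu,\nu)+\epsilon,$$

where $\nu$ ranges over mixtures of the uniform distributions on the hyperplanes.

**Proof:** Identify a p-concept on $\mathbf F_2^{m-1}$ with the law of $(x,y)$ for uniform $x$. Parities and their negations become uniform distributions on affine hyperplanes, and $d_1$ becomes $\mathrm{TV}$. Given $\hat\mu$, put $h(x)=\min\{1,2^{m-1}\hat\mu(x,1)\}$. Then $d_1(p,h)\le2\,\mathrm{TV}(\mu,\hat\mu)$. We obtain a learner with a mild factor for the instances used by Scramble when $q=2$. By Theorem 4.1, this contradicts the assumption. □

## 5. Classification of Subquadratic Distances

We now remove the restriction to powers. No regularity is assumed beyond the two monotonicity conditions in the definition of a gauge.

**Theorem 5.1:** Assume subexponential LPN. For every subquadratic gauge $\varphi$, the following are equivalent.

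(i) $CL$ is polynomially and robustly learnable with respect to $d_\varphi$ within a mild factor.

(ii) There are constants $C$ and $\theta<1$ such that $\varphi(t)\le t^2\,2^{C(\log(2/t))^\theta}$ for all $t\in(0,1]$.

(iii) The least squares learner of Lemma 2.1, run with accuracy polynomial in $\epsilon$, attains a mild factor with respect to $d_\varphi$.

**Proof:** It is clear that (iii) implies (i). If (ii) holds, then $\varphi(t)\le C't$ for some constant $C'\ge1$. Lemma 3.1 with $t=\epsilon/(2C')$ then gives additive error $\epsilon$ and the mild factor $w(t)$. So (ii) implies (iii).

Assume (i), with factor $2^{O((\log(s/\epsilon))^\theta)}$. We may suppose that $1/2\le\theta<1$. Fix $\sigma$ with $\theta<\sigma<1$. For large $N$, run Scramble with

$$q=2,\qquad\eta=1/2,\qquad k=\lceil N^\sigma\rceil,\qquad n=\lceil N^{2-\sigma}\rceil.$$

Then $\log(s/\epsilon)=O(N^2)$ and $\log\alpha=O(N^{2\theta})$. The dimension is $\kappa=nN\ge N^{3-\sigma}$, so the running time is $2^{O(\kappa^{2/(3-\sigma)})}$, where $2/(3-\sigma)<1$. By Lemma 4.4 and the assumption, (8) must fail for all large $N$. Thus

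$$\alpha\Lambda>\frac{\varphi(\tau/2)}{100}\ge\frac{\tau^2w(\tau)}{400}.$$

On the other hand, (6) and the monotonicity of $w$ give

$$\Lambda\le10^4\,\tau^2\,w(\tau2^{\langle k\rangle})\sum_{j=k+1}^N2^{2\langle j\rangle-j^2}\le10^4\cdot2^{N+1}\,\tau^2\,w(\tau2^{\langle k\rangle}).$$

Put $W(L)=\log w(2^{-L})$, a nondecreasing function of $L$. By (1) and (4), $2^{-\langle N\rangle-2}\le\tau\le2^{-\langle N\rangle}$. Since $N\le N^{2\theta}$, the two displays yield

$$W(\langle N\rangle)\le W\big(\langle N\rangle+2-\langle k\rangle\big)+O(N^{2\theta})\tag{9}$$

for all large $N$.

Given a large real $L$, choose the least $N$ with $\langle N\rangle\ge L$. Then $\langle N\rangle\le L+N$ and $L\le N^2=O(L)$. Since $2\sigma>1$,

$$\langle k\rangle-N-2\ge N^{2\sigma}/3\ge L^\sigma/3.$$

Hence (9) implies that for some constant $L_0$,

$$W(L)\le W(L-L^\sigma/3)+O(L^\theta)\qquad(L\ge L_0).$$

By the mean value theorem, replacing $L$ with $L-L^\sigma/3$ decreases $L^{1-\sigma}$ by at least $(1-\sigma)/3$. After $O(L^{1-\sigma})$ such steps the argument is below $L_0$. Therefore $W(L)=O(L^{1-\sigma+\theta})$. Since $1-\sigma+\theta<1$, this is (ii). □

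## 6. An Unconditional Bound for Statistical Queries

A *statistical query* learner [14] receives no examples. It submits functions $f:X\times\{0,1\}\to[-1,1]$, and is told $Ef(x,y)$ up to an additive tolerance. For such learners we need no assumption, and we can exclude every factor $(s/\epsilon)^{o(1)}$. The counting step in the proof is the standard one for parities [5], [14].

**Theorem 6.1:** Let $0<r<2$, let $a$ be a positive integer, and put $\gamma=(2-r)/(1600a^2)$. No learner that makes at most $(s/\epsilon)^a$ statistical queries of tolerance $(\epsilon/s)^a$ robustly learns $CL$ with respect to $d_r$ within factor $(s/\epsilon)^\gamma$, with success probability $2/3$. This holds under the uniform distribution, with parities and their negations as components.

**Proof:** Use the construction of Sect. 4 with $q=2$, $\eta=1$, $n=10aN$ and $k=N/(10a)$, where $N$ is a large multiple of $10a$. By (4), $s/\epsilon\le2^{3N^2}$. The factor $\alpha$ is then at most $2^{3\gamma N^2}$, so (8) holds for large $N$ by Lemma 4.5.

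For a query $f$, define

$$\bar f(A_0)=\tfrac12E_G\big[f(G^{-1}A_0,1)-f(G^{-1}A_0,0)\big]\in[-1,1].$$

By Lemma 4.1, the expectations of $f$ under the targets $p_S$ and $1/2$ differ by

$$E_{A_0}\big[\bar f(A_0)(-1)^{\operatorname{tr}(A_0S)}\big].$$

This is a Fourier coefficient of $\bar f$. By Parseval's identity, its absolute value exceeds the tolerance for at most $(s/\epsilon)^{2a}$ matrices $S$.

Answer every query by its exact expectation under the target $1/2$. For each setting of the learner's random bits, these answers are also valid for $p_S$, except for at most $(s/\epsilon)^{3a}\le2^{9aN^2}$ of the $2^{10aN^2}$ matrices $S$. By averaging, there is an $S$ of rank $N$ for which they are valid with probability at least $0.9$.

Under the target $p_S$, let the oracle give these same answers whenever they are valid. With probability at least $1-0.1-1/3-1/3>0$, one hypothesis $h$ then meets the guarantee for both targets. For this $h$,

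$$d_r(1/2,h)+d_r(p_S,h)\le\alpha\Lambda+2\epsilon\le0.03\,(\tau/2)^r.$$

But by (5), at every point $h$ is at least $\tau/2$ away from one of the two targets. The left side is therefore at least $(\tau/2)^r$, a contradiction. □

## 7. Concluding Remarks

Several questions are not settled by these results. First, what happens for $r>2$ when $r$ is not an even integer? The tests in Theorem 3.1(b) are then no longer polynomials, while the sum (6) no longer decays. Second, for $1\le r<2$, is there a fixed $\gamma>0$ such that the factor $(s/\epsilon)^\gamma$ is out of reach for all polynomial learners? In Theorem 6.1 the exponent $\gamma$ decreases as the polynomial grows. Third, can constant factors be excluded assuming only polynomial hardness of LPN? Our reduction needs LPN to be unsolvable in time $2^{O(\kappa^{2/3})}$.
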